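# Capacity expansion beyond proportional production: an approximation algorithm with matching Unique Games hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Roundy, Çakanyıldırım and Huh (2004) reduced multi-product, multi-machine capacity expansion to a minimum cut. Their theorem requires scarce capacity to be rationed by a fixed rule, called proportional production. We determine how well the sum of purchase and lost sales costs can be minimized when this requirement is relaxed. Suppose that a share $\gamma\in[0,1]$ of the system follows the rule and the rest is allocated to maximize revenue. For any explicitly listed demand scenarios, with lead times and with orders that may adapt along an explicit scenario tree, we find in polynomial time a plan whose cost is within a factor $e/(e-1+\gamma)$ of optimal. At $\gamma=1$ the algorithm is exact and the minimum-cut theorem is recovered. At $\gamma=0$ the rule is absent and the factor is $e/(e-1)<1.582$. For every rational $\gamma<1$, achieving a smaller constant is Unique Games-hard when the numbers of product families and tool types are part of the input. By the recently announced proof of the Unique Games Conjecture, it is then NP-hard.

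## 1. Introduction

A semiconductor manufacturer orders its tools long before it knows what they will be asked to make. Tools are expensive and indivisible, and each product visits many tool groups. The value of one more tool therefore depends on the other purchases, and on how the factory will divide its capacity once demand is known.

Zhang *et al.* (2004) proved that an optimal purchase plan can be read from a minimum cut. Their model has lost sales and no inventory, and it makes three further assumptions.

- *Ray-based demand:* in each period, demand lies on finitely many rays with a common origin.
- *Static planning:* all purchases are chosen at the start of the horizon.
- *Proportional production:* in a shortage, production retreats along the demand ray until it becomes feasible.

The third assumption is the most restrictive. If the rays start at zero, a shortage on a tool used by one minor product cuts the output of every product. Zhang *et al.* mention revenue maximization as an alternative, but their reduction does not apply to it. If the factory does maximize revenue, the minimum-cut plan can cost arbitrarily many times the optimum (Section 5.1).

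In this paper we treat both rules, and every mixture of them, in one model. A share $\gamma$ of demand and capacity is managed by proportional production, and the remainder is allocated optimally. Put

$$\alpha=\frac{1-\gamma}{e},\qquad \rho(\gamma)=\frac1{1-\alpha}=\frac{e}{e-1+\gamma}.$$

Theorem 1 gives a deterministic polynomial-time $\rho(\gamma)$-approximation. It allows arbitrary finite demand distributions, adaptive orders on an explicitly given tree, and a class of service constraints on the allocation. Its case $\gamma=1$ contains Theorem 1 of Zhang *et al.* For static planning, sampling extends the guarantee to demand with a finite second moment, with an additive error.

Theorem 2 shows that improving on $\rho(\gamma)$ is Unique Games-hard for every rational $\gamma<1$. The hard instances have one period, but many product families and tool types. Thus ray-based demand and static planning can be given up at no loss, whereas relaxing proportional production has a computational price, and that price is $\rho(\gamma)$.

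Section 2 reviews earlier work. Sections 3 and 4 develop the model and the algorithm. Section 5 compares worst-case guarantees and states the lower bound, and Section 6 concludes. The two theorems are proved in the appendices.

## 2. Literature review

The minimum-cut formulation of Zhang *et al.* (2004) is a closure problem in the sense of Picard (1976). Huh and Roundy (2005) give a continuous-time version that is also based on cuts. Huh *et al.* (2006) admit tool retirements, alternative tool groups and several allocation policies, and they solve the resulting model heuristically. At $\gamma=1$ our extension of this line of work is routine. The contribution lies in the range $\gamma<1$.

Models that optimize production after demand is observed are usually treated as stochastic integer programs. Swaminathan (2000) develops bounds and heuristics, and Barahona *et al.* (2005) use cutting planes and limited enumeration. Ahmed and Sahinidis (2003) and Huang and Ahmed (2009) give schemes for multi-stage models that are based on linear programming and are asymptotically optimal. Some of these models have budgets or interchangeable tool types, which ours does not. We know of no earlier constant-factor guarantee for the revenue-maximizing version of the model of Zhang *et al.*

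A purchase can be viewed as a penalty paid to delete a covering constraint on lost sales. The closest abstract problem is thus prize-collecting fractional set cover, which appears in Dinitz and Gupta (2013) and was proved NP-hard by Iyengar *et al.* (2026). Threshold rounding for prize-collecting problems is due to Bienstock *et al.* (1993). The use of a random threshold is due to Goemans (see Williamson and Shmoys, 2011, Section 5.7), and at $\gamma=0$ our averaging step is his calculation. Our relaxation uses the disjunctive technique of Balas (1979). Xie and Ahmed (2020) scale the solution of a related relaxation for chance-constrained covering. We combine these ideas with the cut formulation so that a single threshold serves all tools, scenarios and periods.

Our lower bound starts from the Unique Games problem of Khot (2002), whose NP-hardness is proved in a recent preprint (OpenAI, 2026). We decode labels from influences as in Khot *et al.* (2007). We use random subcubes as in Bansal and Khot (2009) and Svensson (2013). The analytic input comes from Mossel *et al.* (2010), in the form given by Dinur *et al.* (2009). The new element is a tree of product families with nested capacity constraints, which reproduces the loss of threshold rounding exactly.

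## 3. Notation and demand model

Vectors and matrices are in boldface, and all input data are rational. We use the following notation.

- $K$, $M$, $T$ = numbers of product families, tool types and periods;
- $\mathbf u_m\ge\mathbf 0$ = row $m$ of the utilization matrix, so that production $\mathbf P$ puts load $\mathbf u_m\cdot\mathbf P$ on type $m$;
- $\mathbf c\ge\mathbf 0$ = vector of unit lost sales costs;
- $\lambda(m)$ = lead time of type $m$;
- $j\sim(m,n)$ = the $n$th purchase of type $m$, for $1\le n\le N_m$; we write $\mathbf u_j=\mathbf u_m$;
- $J=\sum_mN_m$ = number of candidate purchases, each of which is listed in the input.

Information is described by a rooted tree $\mathcal T$ with $T$ levels. A node $\nu$ on level $t$ is a possible state of knowledge when the orders of period $t$ are placed. Its parent is $\nu^-$. Static planning is the case in which $\mathcal T$ is a path. Ordering $j$ at $\nu$ contributes $q(j,\nu)\ge0$ to the expected discounted cost.

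Each node carries a finite list of *scenarios* for the demand of its period, and $\Omega$ is the set of all scenarios. Scenario $\omega$ has a weight $p_\omega\ge0$, equal to its unconditional probability times a discount factor. It also has a demand $\mathbf d_\omega$ and a base point $\mathbf b_\omega$, with $\mathbf 0\le\mathbf b_\omega\le\mathbf d_\omega$. The base point is the origin toward which proportional production retreats. No other structure is imposed on demand.

For $j\sim(m,n)$ with $1\le n\le N_m+1$, let $\kappa_\omega(j)$ be the capacity of type $m$ in scenario $\omega$ when exactly its first $n-1$ purchases are available. This is non-decreasing in $n$, and it includes tools that are owned or on order at the outset. We treat $(m,N_m+1)$ as a fictitious purchase that is never made.

## 4. Optimization model

### 4.1. *Assumptions*

There are no inventories or backorders, and production is chosen after demand is seen. We describe production by its *shortfall* $\mathbf s=\mathbf d_\omega-\mathbf P$. The first assumption ensures that proportional production is always possible. It holds automatically if $\mathbf b_\omega=\mathbf 0$.

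**Assumption 1.** The base point needs no new tools: $\mathbf u_m\cdot\mathbf b_\omega\le\kappa_\omega(m,1)$ for all $m$ and $\omega$.

**Assumption 2.** Optimal allocation chooses its shortfall from a given polytope
$$Q_\omega=\{\mathbf s:\mathbf A_\omega\mathbf s\le\mathbf a_\omega\}\subseteq[\mathbf 0,\mathbf d_\omega].$$
This polytope contains $\mathbf 0$ and $\mathbf d_\omega-\mathbf b_\omega$, and it is closed under componentwise maxima.

The main example is the whole box $[\mathbf 0,\mathbf d_\omega]$, which gives unrestricted revenue maximization at prices $\mathbf c$. One may also guarantee a minimum output by requiring $\mathbf s\le\mathbf d_\omega-\mathbf b_\omega$. When $\mathbf b_\omega=\mathbf 0$, one may bound the differences between fill rates, or require one family's fill rate to be at least another's.

**Assumption 3.** For a given $\gamma\in[0,1]$, the lost sales cost is $\gamma$ times the cost under proportional production plus $1-\gamma$ times the cost under optimal allocation.

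This describes a factory that reserves a share $\gamma$ of each tool group for a share $\gamma$ of demand to which proportional service has been promised. It also describes a factory in which the proportional rule is enforced with probability $\gamma$.

### 4.2. *Lost sales costs*

Fix a scenario and omit its subscript. Call a purchase *missing* if it is not available in that scenario, and let $S$ be the set of missing purchases. The fictitious purchases always belong to $S$. Define the excess load
$$\eta(j)=\mathbf u_j\cdot\mathbf d-\kappa(j).$$
The first missing purchase of each type determines the capacity of that type. Hence a shortfall $\mathbf s$ respects capacity if and only if $\mathbf u_j\cdot\mathbf s\ge\eta(j)$ for every $j\in S$. The cost under optimal allocation is

$$f(S)=\min\{\mathbf c\cdot\mathbf s:\ \mathbf s\in Q,\ \ \mathbf u_j\cdot\mathbf s\ge\eta(j)\ \ \forall j\in S\}.\tag{1}$$

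Proportional production uses the smallest non-negative multiple of $\mathbf d-\mathbf b$ that respects capacity. Its cost is

$$g(S)=\max_{j\in S}h(j),\qquad
h(j)=\begin{cases}\dfrac{\eta(j)}{\mathbf u_j\cdot(\mathbf d-\mathbf b)}\;\mathbf c\cdot(\mathbf d-\mathbf b)&\text{if }\eta(j)>0,\\[2mm]0&\text{otherwise.}\end{cases}\tag{2}$$

By Assumption 1 the multiple is at most one, so the proportional shortfall lies in $Q$. Thus (1) is feasible and $0\le f(S)\le g(S)$. Both functions are non-decreasing in $S$. The lost sales cost is
$$L(S)=\gamma g(S)+(1-\gamma)f(S).$$

In Zhang *et al.* (2004), demand on a ray is $\mathbf b+\Delta\boldsymbol\phi$, where $\Delta\ge0$ is continuous with finite mean. Finite scenario lists represent this model without error.

**Lemma 1.** *Let $\gamma=1$. Each ray in each period can be replaced by at most $J+M+1$ scenarios without changing the expected cost of any plan.*

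**Proof.** Under any plan, the lost sales cost on the ray is $(\Delta-\sigma)^+\,\mathbf c\cdot\boldsymbol\phi$. Here $\sigma$ is either infinite or one of the at most $J+M$ numbers $(\kappa(j)-\mathbf u_j\cdot\mathbf b)/(\mathbf u_j\cdot\boldsymbol\phi)$. These numbers divide $[0,\infty)$ into intervals on which every such cost is affine in $\Delta$. Replace $\Delta$ on each interval by its conditional mean. ■

### 4.3. *Variables and constraints*

Let $x(j,\nu)=1$ if $j$ is ordered at $\nu$ or at an ancestor of $\nu$, and let $x(j,\nu)=0$ otherwise. At the root, put $x(j,\nu^-)=0$. A *plan* is a binary vector $\mathbf x$ satisfying

$$x(j,\nu^-)\le x(j,\nu),\qquad x((m,n+1),\nu)\le x((m,n),\nu).\tag{3}$$

For a scenario $\omega$ at node $\nu$ and $j\sim(m,n)$, let $x_\omega(j)$ stand for $x(j,\nu')$, where $\nu'$ is the node $\lambda(m)$ levels above $\nu$. If there is no such node, or if $j$ is fictitious, then $x_\omega(j)$ is the constant zero. Write $y_\omega(j)=1-x_\omega(j)$. The missing set of a plan is $S_\omega(\mathbf x)=\{j:y_\omega(j)=1\}$.

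We represent $g_\omega$ as Zhang *et al.* do. List all purchases, including the fictitious ones, as $j_1,\dots,j_{J+M}$ in non-increasing order of $h_\omega$. Put $h_{\omega,l}=h_\omega(j_l)$ and $h_{\omega,J+M+1}=0$. Introduce variables $z_\omega(l)$ with

$$z_\omega(l)\le x_\omega(j_l),\qquad z_\omega(l+1)\le z_\omega(l),\tag{4}$$

and define
$$G_\omega=\sum_{l=1}^{J+M}(h_{\omega,l}-h_{\omega,l+1})(1-z_\omega(l)).$$

To represent $f_\omega$, we introduce a vector $\mathbf s_\omega$ and, for every real or fictitious purchase $j$, a vector $\mathbf s_{\omega,j}$. They satisfy

$$\mathbf s_{\omega,j}\le\mathbf s_\omega,\qquad
\mathbf A_\omega\mathbf s_{\omega,j}\le y_\omega(j)\,\mathbf a_\omega,\qquad
\mathbf u_j\cdot\mathbf s_{\omega,j}\ge y_\omega(j)\,\eta_\omega(j).\tag{5}$$

The intended value of $\mathbf s_{\omega,j}$ is the shortfall if $j$ is missing, and zero otherwise.

### 4.4. *The objective function and formulation*

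The purchase cost and the total cost of a plan are

$$\Pi(\mathbf x)=\sum_{j,\nu}q(j,\nu)\,[x(j,\nu)-x(j,\nu^-)],\qquad
C(\mathbf x)=\Pi(\mathbf x)+\sum_\omega p_\omega L_\omega(S_\omega(\mathbf x)).$$

Let OPT be the least total cost of a plan. The cost of ordering nothing is $C(\mathbf 0)$. Our relaxation is the following linear program of polynomial size:

$$\text{(LP)}\qquad\min\ \Pi(\mathbf x)+\sum_\omega p_\omega\big[\gamma G_\omega+(1-\gamma)\,\mathbf c\cdot\mathbf s_\omega\big]$$

subject to (3), (4) and (5), with all $x$ and $z$ variables in $[0,1]$.

**Lemma 2.** *The optimal value of* (LP) *is at most* OPT.

**Proof.** Given a plan, set $z_\omega(l)=\min_{l'\le l}x_\omega(j_{l'})$. The sum defining $G_\omega$ then telescopes to $g_\omega(S_\omega(\mathbf x))$. Let $\mathbf s_\omega$ attain the minimum in (1), and put $\mathbf s_{\omega,j}=y_\omega(j)\mathbf s_\omega$. This solution is feasible and has value $C(\mathbf x)$. ■

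### 4.5. *Rounding*

Fix an optimal solution of (LP). For $\theta\in(0,1]$, define the binary vector $\mathbf x^\theta$ by

$$x^\theta(j,\nu)=1\quad\Longleftrightarrow\quad x(j,\nu)>1-\theta.$$

Thresholding preserves (3), so $\mathbf x^\theta$ is a plan. Its missing sets are $S_\omega^\theta=\{j:y_\omega(j)\ge\theta\}$, and they shrink as $\theta$ grows.

**Lemma 3.** *For every scenario $\omega$:*

(i) $f_\omega(S_\omega^\theta)\le\mathbf c\cdot\mathbf s_\omega/\theta$ *for all* $\theta\in(0,1]$;

(ii) $\int_0^1g_\omega(S_\omega^\theta)\,d\theta\le G_\omega$.

**Proof.** For $j\in S_\omega^\theta$, put $\hat{\mathbf s}_j=\mathbf s_{\omega,j}/y_\omega(j)$. By (5), $\hat{\mathbf s}_j\in Q_\omega$ and $\mathbf u_j\cdot\hat{\mathbf s}_j\ge\eta_\omega(j)$. In particular $\mathbf s_{\omega,j}\ge\mathbf 0$, and so $\hat{\mathbf s}_j\le\mathbf s_\omega/\theta$.

Let $\hat{\mathbf s}$ be the componentwise maximum of these vectors. It lies in $Q_\omega$ by Assumption 2. It satisfies every capacity constraint in (1), because $\mathbf u_j\ge\mathbf 0$. Since $\hat{\mathbf s}\le\mathbf s_\omega/\theta$, part (i) follows.

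For (ii), note that $g_\omega(S_\omega^\theta)$ is the sum of $h_{\omega,l}-h_{\omega,l+1}$ over those $l$ for which one of $j_1,\dots,j_l$ is missing. By (4), each such $l$ satisfies $\theta\le1-z_\omega(l)$. Integrating over $\theta$ gives (ii). ■

The next lemma shows that discarding the thresholds below $\alpha$ saves enough to pay for the scaling in part (i).

**Lemma 4.** *For every scenario $\omega$,*
$$\int_\alpha^1L_\omega(S_\omega^\theta)\,d\theta\le\gamma G_\omega+(1-\gamma)\,\mathbf c\cdot\mathbf s_\omega.$$

**Proof.** For $\gamma=1$ this is Lemma 3(ii), so assume $\gamma<1$. Write $f(\theta)$ and $g(\theta)$ for the two costs of $S_\omega^\theta$. On $[\alpha,1/e]$ we have $f(\theta)\le g(\theta)\le g(\alpha)$, and this interval has length $\gamma/e$. On $[1/e,1]$ we apply Lemma 3(i) and use $\int_{1/e}^1d\theta/\theta=1$. Therefore

$$\int_\alpha^1f(\theta)\,d\theta\le\frac\gamma e\,g(\alpha)+\mathbf c\cdot\mathbf s_\omega.$$

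Because $g(\theta)$ is non-increasing,

$$(1-\gamma)\frac\gamma e\,g(\alpha)=\gamma\alpha\,g(\alpha)\le\gamma\int_0^\alpha g(\theta)\,d\theta.$$

The integral in the lemma is thus at most $\gamma\int_0^1g(\theta)\,d\theta+(1-\gamma)\,\mathbf c\cdot\mathbf s_\omega$. Lemma 3(ii) completes the proof. ■

The algorithm solves (LP) and returns the cheapest of the plans $\mathbf x^\theta$.

**Theorem 1.** *Under Assumptions 1–3, with the tree and scenarios given explicitly, one can compute in deterministic polynomial time a plan $\hat{\mathbf x}$ such that*

$$C(\hat{\mathbf x})\le\min\left\{\frac{e}{e-1+\gamma}\,\mathrm{OPT},\ \ \mathrm{OPT}+\frac{1-\gamma}{e}\,C(\mathbf 0)\right\}.$$

*If $\gamma=1$, an optimal plan is obtained from one minimum cut in a network with $O(J|\mathcal T|+(J+M)|\Omega|)$ nodes and arcs.*

By Lemma 1, taking $\gamma=1$ and letting $\mathcal T$ be a path recovers the theorem of Zhang *et al.* Continuous distributions, such as the log-normal demand used in their experiments, can be handled for every $\gamma$ by sampling.

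**Corollary 1.** *Consider static planning with deterministic capacities and base points satisfying Assumption 1, and with $Q_\omega=[\mathbf 0,\mathbf d_\omega]$. Let the demands $\mathbf D(t)\ge\mathbf b(t)$ have any joint distribution for which the discounted sum $W$ of the values $\mathbf c\cdot\mathbf D(t)$ has a finite second moment. Applied to $N$ independent sample paths, the algorithm returns a plan whose true cost satisfies*

$$E[C(\hat{\mathbf x})]\le\rho(\gamma)\,\mathrm{OPT}+\sqrt{\frac{8J\ln(T+1)\,E[W^2]}{N}}.$$

Both results are proved in Appendix A.

## 5. Worst-case performance

### 5.1. *Comparison with earlier approaches*

Suppose that we ignore the freedom to allocate and use the minimum-cut plan. Write $C_\gamma$ for the cost at a given $\gamma$. Since $\gamma C_1\le C_\gamma\le C_1$, that plan is within a factor $1/\gamma$ of optimal when $\gamma>0$.

This factor cannot be improved. Take one scenario, with $\mathbf b=\mathbf 0$ and $Q$ the whole box. Two families have demands $1$ and $\varepsilon$, and unit lost sales costs. The only tool type is used by the second family alone. It has no initial capacity, and an adequate tool costs $1$. Under proportional production, doing without the tool costs $1+\varepsilon$, so the minimum cut buys it. The true cost of doing without it is $\gamma+\varepsilon$. Table 1 compares the two guarantees.

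**Table 1.** Worst-case ratio of cost to optimal cost

| $\gamma$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Minimum-cut plan | unbounded | 4 | 2 | 1.333 | 1.111 | 1 |
| Theorem 1 | 1.582 | 1.381 | 1.225 | 1.101 | 1.038 | 1 |

The usual linear relaxation, in which a fraction of a tool supplies that fraction of its capacity, cannot certify any constant ratio. Take one family with unit demand, utilization and lost sales cost. Let there be no initial capacity, and one tool of price $1$ and capacity $B>1$. Every plan costs $1$, while that relaxation has value $1/B$.

### 5.2. *A matching lower bound*

A *unique game* consists of a simple bipartite graph with sides $\mathcal V,\mathcal W$ and edge set $\mathcal E$, a label set $[R]=\{1,\dots,R\}$, and a permutation $\pi_{vw}$ of $[R]$ for each edge. A labeling $\Lambda$ satisfies the edge $(v,w)$ if $\pi_{vw}(\Lambda(w))=\Lambda(v)$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

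Let $\mathrm{UG}(\zeta,R)$ be the problem of distinguishing value at least $1-\zeta$ from value at most $\zeta$. We call a problem *Unique Games-hard* if there is a $\zeta\in(0,1/2)$ such that $\mathrm{UG}(\zeta,R)$ reduces to it in polynomial time for every fixed $R$.

Theorem 1.1 of OpenAI (2026) implies that for each such $\zeta$ there is an $R$ for which $\mathrm{UG}(\zeta,R)$ is NP-hard. Given that result, "Unique Games-hard" may be replaced by "NP-hard" below. We make no other use of it.

**Theorem 2.** *Fix a rational $\gamma\in[0,1)$ and $\varepsilon>0$. With $K$ and $M$ part of the input, it is Unique Games-hard to distinguish*

$$\mathrm{OPT}\le1-\frac{1-\gamma}{e}+\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\ge1-\varepsilon,$$

*whenever $\varepsilon$ is small enough that these cases are disjoint. This holds for instances with:*

- *one period, no lead times, and at most one candidate purchase per type;*
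- *a 0–1 utilization matrix and unit lost sales costs;*
- *$\mathbf b_\omega=\mathbf 0$ and $Q_\omega=[\mathbf 0,\mathbf d_\omega]$;*
- *scenario weights that sum to one, and total demand in $[1,1+\varepsilon]$ in every scenario.*

The proof is in Appendices B and C. The cost of a given plan can be evaluated in polynomial time, and these instances have $C(\mathbf 0)\le1+\varepsilon$. Letting $\varepsilon$ be small therefore shows that it is Unique Games-hard to reduce either constant in Theorem 1, the factor $\rho(\gamma)$ or the coefficient $(1-\gamma)/e$.

The theorem also explains why the guarantee is stated for cost. Profit is the expected value of demand minus $C(\mathbf x)$. The best profit is at least $\alpha-\varepsilon$ in the first case and at most $2\varepsilon$ in the second. For $\gamma<1$, approximating profit within any constant factor is thus Unique Games-hard.

Finally, the hardness persists under continuous ray-based demand. Multiply each $\mathbf d_\omega$ by a random factor that is uniform on $[1,1+\varepsilon]$. Under either rule the old production remains available, so lost sales rise by at most $\varepsilon(1+\varepsilon)$. They cannot fall, since any new production can be truncated at the old demand without increasing its shortfall. The gap therefore changes by only $O(\varepsilon)$.

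## 6. Conclusions

The minimum-cut theorem for capacity expansion is the endpoint of a family of guarantees. When a share $\gamma$ of production is proportional, one linear program and one threshold give the ratio $e/(e-1+\gamma)$. This holds for arbitrary listed scenarios and for adaptive orders on an explicit tree. For rational $\gamma<1$, any smaller constant is Unique Games-hard.

The lower bound uses many product families, so better ratios may be possible when $K$ is fixed. The algorithm does not cover purchase budgets, inventories, or operations that can be moved between tool types. We have not tested it on industrial data.

## Appendices

### Appendix A: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\mathbf x$ belong to an optimal solution of (LP). There are at most $J|\mathcal T|+1$ distinct plans $\mathbf x^\theta$, and each can be evaluated from (1) and (2) in polynomial time. Let $\hat{\mathbf x}$ be the cheapest.

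The plan $\mathbf x^\theta$ orders $j$ at $\nu$ exactly when
$$1-x(j,\nu)<\theta\le1-x(j,\nu^-).$$
It follows that $\int_0^1\Pi(\mathbf x^\theta)\,d\theta=\Pi(\mathbf x)$. The integrand is non-negative, so Lemmas 4 and 2 give

$$(1-\alpha)\,C(\hat{\mathbf x})\le\int_\alpha^1C(\mathbf x^\theta)\,d\theta
\le\Pi(\mathbf x)+\sum_\omega p_\omega\big[\gamma G_\omega+(1-\gamma)\,\mathbf c\cdot\mathbf s_\omega\big]\le\mathrm{OPT}.$$

This is the first bound.

For the second bound, integrate over all of $(0,1]$. The purchase costs on $(0,1]$ and the lost sales costs on $(\alpha,1]$ again contribute at most OPT in total. By monotonicity, no plan has a lost sales cost above $C(\mathbf 0)$. The lost sales costs on $(0,\alpha]$ therefore contribute at most $\alpha C(\mathbf 0)$.

Now let $\gamma=1$ and discard (5). For a plan $\mathbf x$, the best choice of $\mathbf z$ is the one in Lemma 2. Hence OPT is the minimum of a linear function of binary variables, plus a constant, subject to (3) and (4).

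Create a node for each variable, a source and a sink, and identify the constant zero with the sink. For each constraint $a\le a'$, add an arc of infinite capacity from $a$ to $a'$. A variable with objective coefficient $w>0$ gets an arc of capacity $w$ to the sink. One with $w<0$ gets an arc of capacity $-w$ from the source.

Give the value one to the nodes on the source side of a cut. Finite cuts then correspond to feasible binary solutions, and the capacity of a cut differs from the objective by a constant. Counting the variables and constraints gives the stated size. ■

**Proof of Corollary 1.** We use the standard consequence of symmetrization and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Let $\mathcal F$ be a finite class of functions, each bounded in absolute value by a square-integrable function $W$. For $N$ independent observations, the expected maximum over $\mathcal F$ of the true mean minus the sample mean is at most $2\sqrt{2\ln|\mathcal F|\,E[W^2]/N}$.

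There are at most $(T+1)^J$ static plans, and the lost sales cost of each on a sample path lies in $[0,W]$. Let $\widehat C$ denote sample cost. Then $E[C(\hat{\mathbf x})-\widehat C(\hat{\mathbf x})]$ is at most the square root in the corollary.

Let $\mathbf x^*$ be optimal for the true distribution. Theorem 1 gives $\widehat C(\hat{\mathbf x})\le\rho(\gamma)\widehat C(\mathbf x^*)$, and $E[\widehat C(\mathbf x^*)]=\mathrm{OPT}$. Adding the two estimates proves the claim. ■

### Appendix B: Averages over random subcubes

Let $\Sigma$ be a finite set, and give $\Sigma^R$ the uniform measure. A function $F:\Sigma^R\to\mathbb R$ has an orthogonal decomposition $F=\sum_{I\subseteq[R]}F^I$. Here $F^I$ depends only on the coordinates in $I$ and has mean zero in each of them. The *low-degree influence* of coordinate $\ell$ is

$$\mathrm{Inf}_\ell^{\le k}(F)=\sum_{I\ni\ell,\ |I|\le k}E[(F^I)^2].$$

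This is a convex function of $F$. If $F$ takes values in $[0,1]$, each influence is at most $1$ and their sum is at most $k$.

We use the following result.

**Theorem** (Dinur *et al.*, 2009, Theorem 3.1). *Let $\Gamma$ be a symmetric Markov operator on a finite set, with spectral radius $\varrho<1$ on the functions of mean zero. For each $\tau>0$ there are $\delta>0$ and $k$, independent of $R$, with the following property. If $F$ and $G$ are $[0,1]$-valued functions on the $R$-fold product, and $\min\{\mathrm{Inf}_\ell^{\le k}(F),\mathrm{Inf}_\ell^{\le k}(G)\}<\delta$ for all $\ell$, then*

$$\langle F,\Gamma^{\otimes R}G\rangle\ge\Psi(E[F],E[G])-\tau.$$

*Here $\Psi(a,a')$ is the probability that two standard normal variables with correlation $-\varrho$ lie below their $a$- and $a'$-quantiles, respectively.*

The function $\Psi$ is non-decreasing, and it is positive when both arguments are positive.

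For $Z\subseteq[R]$, let $F_Z(X)$ be the average of $F$ over the points that agree with $X$ outside $Z$. The next lemma is a one-sided form of the "It Ain't Over Till It's Over" theorem of Mossel *et al.* (2010). We derive the version that we need.

**Lemma 5.** *Fix $\Sigma$, a number $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer, and $\varepsilon'\in(0,1)$. There are $\delta\in(0,1)$ and $k\ge1$ such that the following holds for every $R$. Let $X$ be uniform on $\Sigma^R$. Independently, let $Z$ contain each coordinate independently with probability $\varepsilon$. If $F:\Sigma^R\to[0,1]$ has $E[F]\ge\varepsilon'$ and $\mathrm{Inf}_\ell^{\le k}(F)<\delta$ for all $\ell$, then*

$$\Pr[F_Z(X)<\delta]\le\varepsilon'.$$

**Proof.** Give each coordinate an independent uniform mark in $\{1,\dots,1/\varepsilon\}$, and let $Z$ be the set of coordinates with mark $1$. Define two operators on pairs (symbol, mark). The operator $\Gamma_1$ resamples the mark. The operator $\Gamma_2$ resamples the symbol if the mark is $1$, and otherwise does nothing.

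Both are orthogonal projections, so $\Gamma=(\Gamma_1+\Gamma_2)/2$ is a symmetric, positive semidefinite Markov operator. A function fixed by $\Gamma$ is fixed by both projections. It therefore ignores the mark and is constant on the pairs with mark $1$, so it is constant. Thus $\varrho<1$. Apply the theorem with $\tau=\Psi(\varepsilon',\varepsilon')/2$, and decrease $\delta$ so that $\delta\le\tau$.

Regard $F$ as a function that ignores the marks. This does not change its influences. Let $G$ be the indicator of the event $F_Z(X)<\delta$. In every coordinate, $\Gamma_1$ fixes $F$ and $\Gamma_2$ fixes $G$. Write $\Gamma_i^I$ for the operator that applies $\Gamma_i$ in the coordinates of $I$. Then

$$\langle F,\Gamma^{\otimes R}G\rangle
=2^{-R}\sum_{I\subseteq[R]}\big\langle\Gamma_1^IF,\ \Gamma_2^{[R]\setminus I}G\big\rangle
=\langle F,G\rangle=E[F_Z(X)\,G]<\delta.$$

If $E[G]>\varepsilon'$, the theorem makes the left side at least $2\tau-\tau\ge\delta$. This is a contradiction. ■

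### Appendix C: Proof of Theorem 2

We first treat $\gamma=0$ and then pass to general $\gamma$. It suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$, where $1/\varepsilon$ is a large integer.

**Constants.** Choose an integer $n\ge2$ such that, with $\xi=1-1/n$,
$$\beta:=\xi^n\ge1/e-\varepsilon.$$
Put $r_{-1}=0$, and for $0\le i\le n$ put
$$r_i=\xi^{\,n-i},\qquad\mu_i=r_i-r_{i-1}.$$
Then $\mu_0=\beta$, and $\mu_i\xi^i=\beta/n$ for $i\ge1$. Consequently

$$\sum_{i'>i}\mu_{i'}=1-r_i\quad(-1\le i\le n),\qquad\sum_{i=0}^n\mu_i(1-\xi^i)=1-2\beta.\tag{6}$$

Let $\Sigma=\mathbb Z_n^n$. A *word* is an element $\sigma\in\mathbb Z_n^i$ with $0\le i\le n$. The words form a tree under extension, and those of length $n$ are its *leaves*. Let $V$ be the number of words. Write $\bar\sigma\in\Sigma$ for $\sigma$ padded with zeros.

Set $\varepsilon'=\varepsilon/V$ and take $\delta$ and $k$ from Lemma 5. Choose an integer $H$, and then $\zeta\in(0,1/2)$, so that

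$$V(1-\delta)^H\le\varepsilon,\qquad VH\zeta\le\varepsilon,\qquad\frac{4(n+1)k\,\zeta}{\delta^2}\le\varepsilon.\tag{7}$$

None of these constants depends on $R$.

**Construction.** Take an instance of $\mathrm{UG}(\zeta,R)$ and delete its isolated vertices. For $Y\in\Sigma^R$ and a permutation $\pi$, define $(Y\circ\pi)_\ell=Y_{\pi(\ell)}$. Write $X+\bar\sigma$ for the result of adding $\bar\sigma$ to every coordinate of $X\in\Sigma^R$.

There is a tool type $(w,Y,i)$ for each $w\in\mathcal W$, $Y\in\Sigma^R$ and $0\le i\le n$. Its initial capacity is $(1-r_i)n^{-i}$. It has one candidate purchase, which raises its capacity to $1$ and costs

$$\mu_i\,\frac{\deg(w)}{|\mathcal E|\,|\Sigma|^R}.$$

The scenarios are the outcomes of the following experiment, weighted by their probabilities.

*Step 1.* Choose $v\in\mathcal V$ with probability proportional to its degree.

*Step 2.* Independently, choose $X$ and $Z$ as in Lemma 5.

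*Step 3.* For each word $\sigma$, make $H$ draws. Given $(v,X,Z)$, all draws are independent. A draw selects a uniform neighbor $w$ of $v$ and, independently, a uniform point $Y$ among those that agree with $X+\bar\sigma$ outside $Z$. It *attaches* the type $(w,Y\circ\pi_{vw},|\sigma|)$ to $\sigma$.

For each scenario $\omega$ and each leaf there is a product family. It has demand $n^{-n}$ in $\omega$, demand zero in all other scenarios, and unit lost sales cost. Its utilization is one on every type attached in $\omega$ to a prefix of the leaf (including the empty word and the leaf itself), and zero on all other types.

Total demand is $1$ in every scenario. The number of scenarios is at most
$$|\mathcal V|\,(2|\Sigma|)^R\,\big(|\mathcal W||\Sigma|^R\big)^{VH}.$$
For fixed $\varepsilon$ and $R$, the whole instance can be written down in polynomial time.

**Games of value at least $1-\zeta$.** Let $\Lambda$ be a labeling that attains the value. Buy $(w,Y,i)$ exactly when one of the first $i$ entries of $Y_{\Lambda(w)}\in\mathbb Z_n^n$ is zero. For each $w$ and $i$, this buys a fraction $1-\xi^i$ of the types. By (6), the purchase cost is $1-2\beta$.

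Each edge drawn in Step 3 is uniformly distributed on $\mathcal E$. By (7), with probability at least $1-2\varepsilon$ all drawn edges are satisfied and $\Lambda(v)\notin Z$. Fix such a scenario. Every draw for a word $\sigma$ then satisfies

$$(Y\circ\pi_{vw})_{\Lambda(w)}=Y_{\Lambda(v)}=X_{\Lambda(v)}+\bar\sigma.\tag{8}$$

An attached type determines $|\sigma|$ and, by (8), also $\bar\sigma$. Hence no type is attached to two different words.

Call $\sigma$ *open* if the first $|\sigma|$ entries of $X_{\Lambda(v)}+\bar\sigma$ are all non-zero. By (8), a type attached to $\sigma$ is unbought exactly when $\sigma$ is open. Among the leaves below an open word of length $i$, the fraction that are open is $\xi^{n-i}=r_i$.

Produce nothing for the open leaves, and meet the demand of all other leaves. An unbought type attached to a word of length $i$ then has load $(1-r_i)n^{-i}$, which equals its capacity. Bought types have load at most $1$, and unattached types have no load. This production is feasible, and its lost sales cost is $\xi^n=\beta$.

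In every other scenario the lost sales cost is at most $1$. Therefore

$$\mathrm{OPT}\le(1-2\beta)+\beta+2\varepsilon\le1-1/e+3\varepsilon.\tag{9}$$

**Games of value at most $\zeta$.** Fix any plan. Let $\varphi_{w,i}(Y)$ be $1$ if $(w,Y,i)$ is unbought and $0$ otherwise. Averaging over a uniform neighbor $w$ of $v$, define
$$F_{v,i}(Y)=E_w[\varphi_{w,i}(Y\circ\pi_{vw})].$$
With $v$ distributed as in Step 1, the total cost of the plan is $E_v[C_v]$, where

$$C_v=\sum_{i=0}^n\mu_i\,(1-E[F_{v,i}])+E[\text{lost sales cost}\mid v].\tag{10}$$

Call $v$ *influential* if $\mathrm{Inf}_\ell^{\le k}(F_{v,i})\ge\delta$ for some $i$ and $\ell$. We first show that few vertices are influential.

For each influential $v$, fix such a pair $(i,\ell)$ and give $v$ the label $\ell$. By convexity,
$$E_w\Big[\mathrm{Inf}^{\le k}_{\pi_{vw}^{-1}(\ell)}(\varphi_{w,i})\Big]\ge\delta.$$
Since influences are at most $1$, the influence inside the expectation is at least $\delta/2$ for at least a fraction $\delta/2$ of the neighbors of $v$.

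For each $w$, list the coordinates whose low-degree influence on some $\varphi_{w,i}$ is at least $\delta/2$. This list has at most $2(n+1)k/\delta$ entries. Give $w$ a uniform label from its list, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\Pr[v\text{ is influential}]\cdot\frac{\delta^2}{4(n+1)k}.$$
This cannot exceed $\zeta$. By (7), $v$ is influential with probability at most $\varepsilon$.

Now fix a vertex $v$ that is not influential. Let $i$ be the largest index with $E[F_{v,i}]\ge\varepsilon'$, and put $i=-1$ if there is none. By (6), the first term of (10) is at least $(1-\varepsilon')(1-r_i)$.

Suppose that $i\ge0$, and consider a word $\sigma$ of length $i$. Given $X$ and $Z$, each of its $H$ draws yields an unbought type independently, with probability $(F_{v,i})_Z(X+\bar\sigma)$. The point $X+\bar\sigma$ is uniform and independent of $Z$. By Lemma 5, the probability that no unbought type is attached to $\sigma$ is at most $\varepsilon'+(1-\delta)^H$.

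By a union bound and (7), with probability at least $1-2\varepsilon$ every word of length $i$ has an unbought type attached to it. In that event, total production below each of these $n^i$ words is at most $(1-r_i)n^{-i}$. The lost sales cost is then at least $r_i$. Hence

$$C_v\ge(1-\varepsilon')(1-r_i)+(1-2\varepsilon)\,r_i\ge1-2\varepsilon.$$

This also holds for $i=-1$, because $r_{-1}=0$. Since $C_v\ge0$ for every $v$, and the plan was arbitrary,

$$\mathrm{OPT}\ge(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon.\tag{11}$$

**General $\gamma$.** Let $C_0$ be the cost function of the instance just constructed. Multiply all prices by $1-\gamma$. Add one family with unit lost sales cost and demand $\varepsilon$ in every scenario. It has utilization one on a single new tool type, which has zero capacity and no candidate purchase. It uses no other type, and no other family uses the new type.

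Proportional production now produces nothing, at cost $1+\varepsilon$. The cost under optimal allocation rises by exactly $\varepsilon$. Every plan therefore has cost

$$C(\mathbf x)=\gamma+\varepsilon+(1-\gamma)\,C_0(\mathbf x).$$

By (9), a game of value at least $1-\zeta$ gives $\mathrm{OPT}\le1-(1-\gamma)/e+4\varepsilon$. By (11), a game of value at most $\zeta$ gives $\mathrm{OPT}\ge1-2\varepsilon$. The instance has all the properties listed in the theorem. ■
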